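# A Short Proof That Games with Awareness Have Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern and Rêgo proved that generalized Nash equilibria exist in extensive games with possibly unaware players. They merge the players' subjective games into one standard game, which may have infinitely many players, and then apply theorems of Kuhn and Salonen. We give a direct proof from a telescoping sum, Brouwer's theorem, and compactness. It involves no auxiliary game, mixed strategies, belief systems, or trembles. It needs only that each subjective game is finite and has perfect recall, and that players locate themselves consistently within the game they believe they are playing. It therefore also covers Halpern and Rêgo's models of awareness of unawareness and of lack of common knowledge, and it allows uncountably many subjective games.

**Keywords:** Awareness, Extensive Games, Existence of Equilibrium, Counterfactual Values.

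## 1 Introduction

The usual way to find an equilibrium of an extensive game is to pass to the normal form, apply Nash's [1951] theorem, and return to behavioral strategies by Kuhn's [1953] theorem. This presumes that there is a single game to work with. When players may be unaware of some moves, there are many. Each player has a game in mind, the players in that game have games in mind, and so on, perhaps without end.

Halpern and Rêgo [2007] (HR from now on) model such a situation as a *game with awareness*. Their main result is that a *generalized Nash equilibrium* always exists. To prove it, they prune the subjective games and join them into one large game. They check that this game has perfect recall and the right equilibria. They then use Kuhn's theorem, together with Salonen's [2010] existence theorem for games with infinitely many players.

One might hope instead to apply a fixed-point theorem directly, optimizing each decision separately. To see the obstacle, consider a single player who can *stop* and get 1, or *continue* and then choose between *left*, worth 0, and *right*, worth 2. The strategy (stop, left) is not optimal, yet no change to just one decision improves it. The gain from switching to right is multiplied by the probability of continuing, which is 0.

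The literature on regret minimization has a remedy [Zinkevich et al. 2007]: when evaluating a move, leave out the probabilities of the player's own earlier moves. Right then beats left whatever the player does first, and once she plays right, continuing beats stopping.

Our observation is that this device is all that HR's theorem requires. We evaluate each move in this way inside the one finite game that the player believes she is playing. Brouwer's theorem and compactness give a profile that uses only moves of highest value. A telescoping sum shows that such a profile is an equilibrium. Both tools are known. Using them here removes every step of the original proof listed above, along with the countability assumption and all but three of HR's consistency conditions.

Section 2 describes the part of the model that we need, and Section 3 states the existence theorem. Section 4 applies it to HR's more general models. Section 5 compares the argument with earlier ones, and Section 6 concludes. All proofs are in the appendix.

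## 2 Modeling Subjective Views

A *finite extensive game* $\Gamma$ has a finite, prefix-closed set of *histories*, which are sequences of moves. The maximal histories are called *runs*. At any other history $h$, either a player or nature chooses a move from the set $M_h$ of moves that extend $h$. Nature chooses according to a given distribution $f_c(\cdot\mid h)$. The histories where player $i$ moves are partitioned into *$i$-information sets*, and $M_h$ is constant on each of these. Player $i$ receives $u_i(z)$ at the run $z$.

A *step* of a history $h$ is a pair $(g,m)$ such that $g$ followed by the move $m$ is a prefix of $h$. The game has *perfect recall* if the following holds for every player $i$ and all $i$-information sets $I$ and $J$: if one history in $I$ has a step $(g,m)$ with $g\in J$, then every history in $I$ has a step $(g',m)$ with $g'\in J$.

Now let $\mathcal G$ be a set, of any cardinality, of finite extensive games. Its members may carry extra data, such as awareness levels, so distinct members may have the same tree. Let $\mathcal F$ be a function that, given $\Gamma\in\mathcal G$ and a history $h$ of $\Gamma$ where a player $i$ moves, returns a pair $(\Gamma',I)$, where $\Gamma'\in\mathcal G$ and $I$ is an $i$-information set of $\Gamma'$. The interpretation is that, at $h$, player $i$ takes herself to be at $I$ in the game $\Gamma'$. We call the values of $\mathcal F$ *views*, and write $V$ for the set of views.

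**Definition 2.1.** The pair $(\mathcal G,\mathcal F)$ is a *system of subjective games* if it satisfies two conditions.

- **S1.** Every game in $\mathcal G$ has perfect recall.
- **S2.** For every view $(\Gamma,I)$, the histories $h$ of $\Gamma$ with $\mathcal F(\Gamma,h)=(\Gamma,I)$ are exactly those in $I$.

Intuitively, S2 says that a player is not mistaken about her information set within her own picture of the game.

A *game with awareness* in HR's sense consists of a pair $(\mathcal G,\mathcal F)$, with $\mathcal G$ countable, and a distinguished modeler's game in $\mathcal G$. It must satisfy their conditions A1–A12, M1–M3, and C1–C10. (We follow the numbering of the arXiv version.) For existence we use only the following consequences of three of these.

- **A1.** Each member of $\mathcal G$ is a finite extensive game with perfect recall.
- **C4.** If $(\Gamma,I)$ is a view and $h\in I$, then $\mathcal F(\Gamma,h)=(\Gamma,I)$.
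- **C7.** If $\mathcal F(\Gamma,h)=(\Gamma,I)$, then $I$ is the information set containing $h$.

A1 gives S1, while C4 and C7 give the two inclusions in S2. Thus every game with awareness is a system of subjective games.

## 3 Local Strategies and the Existence of Equilibrium

### 3.1 Local Strategies

For a view $v=(\Gamma,I)$, let $M_v$ be the set of moves available at $I$ in $\Gamma$, and let $\Delta(M_v)\subseteq\mathbb R^{M_v}$ be the simplex of distributions on $M_v$. Let $V_{i,\Gamma}$ be the finite set of views $(\Gamma,I)$ in which $I$ belongs to player $i$. We call $(i,\Gamma)$ an *agent* if $V_{i,\Gamma}\ne\emptyset$; HR write this as $\Gamma\in\mathcal G_i$. Each view belongs to exactly one agent.

A *local strategy* for the agent $(i,\Gamma)$ chooses $\sigma_v\in\Delta(M_v)$ for each $v\in V_{i,\Gamma}$. (HR describe it as a function of game–history pairs that depends only on their image under $\mathcal F$, which is the same thing.) A *profile* consists of a local strategy for each agent. It is therefore a point of

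$$\Sigma=\prod_{v\in V}\Delta(M_v),$$

to which we give the product topology.

Under a profile $\sigma$, a step $(g,m)$ in $\Gamma$ has probability $f_c(m\mid g)$ if nature moves at $g$. Otherwise it has probability $\sigma_v(m)$, where $v=\mathcal F(\Gamma,g)$ is the *view of the step*; we take $\sigma_v(m)=0$ if $m\notin M_v$. The expected payoff of the agent $(i,\Gamma)$ is

$$EU_{i,\Gamma}(\sigma)=\sum_{z\text{ a run of }\Gamma}u_i(z)\prod_{s\text{ a step of }z}(\text{probability of }s\text{ under }\sigma),$$

where $u_i$ is $i$'s payoff function in $\Gamma$.

**Definition 3.1 (HR).** A profile $\sigma$ is a *generalized Nash equilibrium* if $EU_{i,\Gamma}(\tau)\le EU_{i,\Gamma}(\sigma)$ for every agent $(i,\Gamma)$ and every profile $\tau$ that agrees with $\sigma$ outside $V_{i,\Gamma}$.

### 3.2 Existence of Equilibrium

Fix an agent $(i,\Gamma)$ and a run $z$ of $\Gamma$. The agent's *own* steps in $z$ are those whose view lies in $V_{i,\Gamma}$. List their views and moves in order as

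$$(v_1,m_1),\dots,(v_k,m_k).$$

This list depends on $z$, although the notation does not show it. Let $w_\sigma(z)$ be $u_i(z)$ times the product of the probabilities of all the other steps of $z$. These include any steps that $i$ takes while believing in a game other than $\Gamma$. Then

$$EU_{i,\Gamma}(\sigma)=\sum_z w_\sigma(z)\prod_{l=1}^k\sigma_{v_l}(m_l).\tag{1}$$

For $v\in V_{i,\Gamma}$ and $m\in M_v$, define the *counterfactual value*

$$q_v^\sigma(m)=\sum_{(z,j)\,:\,(v_j,m_j)=(v,m)}w_\sigma(z)\prod_{l>j}\sigma_{v_l}(m_l).\tag{2}$$

In words, we keep the terms of (1) in which the agent plays $m$ at $v$, and delete the factors for her own steps up to and including that one. Doing this for every agent defines a vector $q^\sigma_v\in\mathbb R^{M_v}$ for every view $v$.

The first lemma splits the gain from any deviation into gains at individual views. The second rules out all such gains at once.

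**Lemma 3.1.** *In a system of subjective games, if $\tau$ agrees with $\sigma$ outside $V_{i,\Gamma}$, then there are numbers $r_v\ge0$ such that*

$$EU_{i,\Gamma}(\tau)-EU_{i,\Gamma}(\sigma)=\sum_{v\in V_{i,\Gamma}}r_v\,\langle\tau_v-\sigma_v,\;q^\sigma_v\rangle.\tag{3}$$

**Lemma 3.2.** *In a system of subjective games, there is a profile $\sigma$ such that $\langle x-\sigma_v,\,q^\sigma_v\rangle\le0$ for all $v\in V$ and $x\in\Delta(M_v)$.*

For this profile, no term on the right of (3) can be positive. This gives the main result.

**Theorem 3.1.** *A generalized Nash equilibrium exists in every system of subjective games, and hence in every game with awareness.*

In the example of the introduction, left and right have counterfactual values 0 and 2 under every profile. So the profile of Lemma 3.2 plays right. Stop and continue then have values 1 and 2, so it plays continue.

### 3.3 The Associated Standard Game

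HR deduce existence from a correspondence with a standard game (their Theorem 3.1). We do not need this correspondence, but we include it for completeness. The argument for it is essentially theirs, and it is brief in the language of views.

Call a history *playable* if $m\in M_v$ whenever it has a step with view $v$ and move $m$. Given a probability $\nu$ on $\mathcal G$, define the game $\Gamma^\nu$ as follows.

- Nature picks $\Gamma\in\mathcal G$ according to $\nu$. Play then follows the playable histories of $\Gamma$.
- The players are the agents. The histories with view $v$ form one information set, which belongs to the agent who owns $v$.
- The agent $(i,\Gamma)$ gets $i$'s payoff in $\Gamma$ if nature picked $\Gamma$, and 0 otherwise.

The construction presupposes that a player can make the moves she thinks she can:

- **L.** $M_{\mathcal F(\Gamma,h)}\subseteq M_h$ at each playable history $h$ where a player moves.

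HR use L tacitly here. Without it, two histories in one information set would offer different moves, and $\Gamma^\nu$ would not be an extensive game. Two more of their conditions now come into play. In our terms they say the following.

- **C8.** If $i$ moves at $h$, $\mathcal F(\Gamma,h)=(\Gamma',I)$, and $h'\in I$, then $i$'s steps yield the same set of (view, move) pairs along $h$ in $\Gamma$ as along $h'$ in $\Gamma'$.
- **C9.** For every view $(\Gamma,I)$, some history in $I$ is playable.

**Proposition 3.1 (HR).** *For a game with awareness satisfying L, (a) $\Gamma^\nu$ is a possibly infinite extensive game with perfect recall, whose set of behavioral profiles is $\Sigma$; and (b) if $\nu$ has full support, the Nash equilibria of $\Gamma^\nu$ in $\Sigma$ are exactly the generalized Nash equilibria.*

## 4 Awareness of Unawareness and Lack of Common Knowledge

HR extend their model in two directions. In their Section 4, subjective games may contain virtual moves, which stand for possibilities that a player suspects but cannot describe. In their Section 5, players may disagree about who moves, about information sets, about payoffs, or about the whole underlying game.

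Each extension alters the list of consistency conditions. All of them keep A1, C4, and C7, and all keep the definitions of local strategy and equilibrium. So each describes a system of subjective games, and Theorem 3.1 applies as it stands.

**Corollary 4.1.** *Generalized Nash equilibria exist in HR's games with awareness of unawareness and in each of their four models of lack of common knowledge. In these models, as in games with awareness, the assumption that $\mathcal G$ is countable can be dropped.*

## 5 Related Work

The model, the solution concept, and the existence theorem for countable $\mathcal G$ are due to HR. Our proof differs from theirs in three ways.

- HR construct $\Gamma^\nu$ and match its equilibria with those of the original model. This needs a probability with full support on $\mathcal G$, and hence countability. We work in $\Sigma$ throughout.
- HR use Kuhn's theorem in $\Gamma^\nu$. They must therefore prove perfect recall for information sets that cut across subjective games, which is the role of C8. We use perfect recall only inside a single game, where it is assumed, and we never pass to mixed strategies.
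- HR cite an equilibrium existence theorem for infinitely many players. We cite no result of game theory. Infinitely many views are handled by one use of compactness.

Rêgo and Halpern [2012] prove that generalized sequential equilibria exist. Their argument also goes through the associated standard game, and it introduces a new refinement for that game. Other formalisms for extensive games with unawareness are given by Heifetz, Meier, and Schipper [2013] and by Feinberg [2021]. For the first of these, Foo and Schipper [2026] extend Kuhn's theorem, and Schipper [2021] uses the theorems of Nash and Kuhn to obtain self-confirming equilibria.

For standard finite games, the classical way around the obstacle in the introduction is Selten's [1975]. One forces every move to have positive probability, optimizes at each information set, and passes to a limit. This still requires an argument that local optimality implies global optimality (see also [Hendon, Jacobsen, and Sloth 1996]). Counterfactual values make the perturbation and the limit unnecessary.

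The closest existence proof that we know is that of Cao and Dang [2025], who treat standard finite games with perfect recall without using the normal form. They first characterize all behavioral Nash equilibria, by means of a second strategy profile and a system of beliefs. Like (2), their beliefs disregard a player's own earlier moves, and the condition in Lemma 3.2 is a close relative of their semi-sequential equilibrium. We need only a sufficient condition for equilibrium, and we never normalize the values (2), so neither auxiliary object appears.

We claim no novelty for the ideas behind the two lemmas. Counterfactual values, and the bound on total regret in terms of regrets at information sets, are due to Zinkevich et al. [2007]. Lemma 3.1 is a form of their decomposition, applied to the part of a player's strategy that one agent controls. Related forms appear in [Farina, Kroer, and Sandholm 2019] and [Bai et al. 2022, Lemma E.1], and the latter also switches strategies one stage at a time. The analogue for Markov decision processes is the performance difference lemma of Kakade and Langford [2002].

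For finite $V$, Lemma 3.2 is a case of the variational inequality of Hartman and Stampacchia [1966], and we give the standard nearest-point proof. Gül, Pearce, and Stacchetti [1993] use the same map for normal-form games. Our contribution is to show that these tools prove HR's theorem without combining the subjective games at all.

## 6 Conclusion

Existence of generalized Nash equilibrium depends on very little of the structure of awareness. Each agent optimizes within one finite game with perfect recall, and the other games matter only because her values depend continuously on what is played there. We end with two limits of the argument.

- The condition in Lemma 3.2 is sufficient for equilibrium but not necessary. If stopping paid 3 in our example, then (stop, left) would be optimal but would violate the condition.
- The condition does not imply sequential rationality. If nature or other agents keep play in $\Gamma$ away from $I$, all the values at the view $(\Gamma,I)$ are 0, and the choice there is unconstrained. We therefore do not recover the sequential equilibrium theorem of Rêgo and Halpern [2012].

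## References

Bai, Y., C. Jin, S. Mei, and T. Yu (2022). Near-optimal learning of extensive-form games with imperfect information. arXiv:2202.01752.

Cao, Y. and C. Dang (2025). A characterization of Nash equilibrium in behavioral strategies through local sequential rationality. arXiv:2504.00529.

Farina, G., C. Kroer, and T. Sandholm (2019). Online convex optimization for sequential decision processes and extensive-form games. In *Proc. AAAI*. arXiv:1809.03075.

Feinberg, Y. (2021). Games with unawareness. *B.E. Journal of Theoretical Economics 21*. doi:10.1515/bejte-2018-0186.

Foo, K. V. and B. C. Schipper (2026). Kuhn's theorem for games of the extensive form with unawareness. arXiv:2503.03788, version of April 2026.

Gül, F., D. Pearce, and E. Stacchetti (1993). A bound on the proportion of pure strategy equilibria in generic games. *Mathematics of Operations Research 18*, 548–552.

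Halpern, J. Y. and L. C. Rêgo (2007). Extensive games with possibly unaware players. arXiv:0704.2014. Journal version in *Mathematical Social Sciences 70* (2014), 42–58.

Hartman, P. and G. Stampacchia (1966). On some non-linear elliptic differential-functional equations. *Acta Mathematica 115*, 271–310.

Heifetz, A., M. Meier, and B. C. Schipper (2013). Dynamic unawareness and rationalizable behavior. *Games and Economic Behavior 81*, 50–68.

Hendon, E., H. J. Jacobsen, and B. Sloth (1996). The one-shot-deviation principle for sequential rationality. *Games and Economic Behavior 12*, 274–282.

Kakade, S. and J. Langford (2002). Approximately optimal approximate reinforcement learning. In *Proc. ICML*.

Kuhn, H. W. (1953). Extensive games and the problem of information. In *Contributions to the Theory of Games II*, 193–216. Princeton University Press.

Nash, J. (1951). Non-cooperative games. *Annals of Mathematics 54*, 286–295.

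Rêgo, L. C. and J. Y. Halpern (2012). Generalized solution concepts in games with possibly unaware players. *International Journal of Game Theory 41*, 131–155. arXiv:0707.1904.

Salonen, H. (2010). On the existence of Nash equilibria in large games. *International Journal of Game Theory 39*, 351–357.

Schipper, B. C. (2021). Discovery and equilibrium in games with unawareness. *Journal of Economic Theory 198*. arXiv:2109.05145.

Selten, R. (1975). Reexamination of the perfectness concept for equilibrium points in extensive games. *International Journal of Game Theory 4*, 25–55.

Zinkevich, M., M. Johanson, M. Bowling, and C. Piccione (2007). Regret minimization in games with incomplete information. In *Advances in Neural Information Processing Systems 20*.

## A Proofs

We use three standard facts. In the first two, $K\subseteq\mathbb R^n$ is nonempty, compact, and convex.

- Every continuous map from $K$ to itself has a fixed point (Brouwer).
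- Every $y\in\mathbb R^n$ has a unique nearest point in $K$, which depends continuously on $y$.
- A product of compact spaces is compact (Tychonoff).

**Lemma 3.1.** *In a system of subjective games, if $\tau$ agrees with $\sigma$ outside $V_{i,\Gamma}$, then (3) holds for some numbers $r_v\ge0$.*

**Proof.** We have $w_\tau=w_\sigma$, since these involve none of the agent's own steps. In each product in (1), replace $\sigma$ by $\tau$ one factor at a time. This gives

$$EU_{i,\Gamma}(\tau)-EU_{i,\Gamma}(\sigma)=\sum_z\sum_{j=1}^k\Big[\prod_{l<j}\tau_{v_l}(m_l)\Big]\big(\tau_{v_j}(m_j)-\sigma_{v_j}(m_j)\big)\,w_\sigma(z)\prod_{l>j}\sigma_{v_l}(m_l).$$

We claim that the product in square brackets depends on $(z,j)$ only through $v_j$. By S2, for each view $(\Gamma,I)$, the steps of $\Gamma$ with that view are exactly the steps taken at $I$. By perfect recall, $v_j$ therefore determines the set $\{(v_l,m_l):l<j\}$. Moreover, no pair is listed twice. Otherwise some history in an $i$-information set $J$ would have a strict prefix in $J$, and by perfect recall so would a shortest history in $J$, which is impossible.

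We may thus write the bracket as $r_{v_j}\ge0$. By (2), the terms with $(v_j,m_j)=(v,m)$ add up to $r_v\,(\tau_v(m)-\sigma_v(m))\,q^\sigma_v(m)$. Summing over $v\in V_{i,\Gamma}$ and $m\in M_v$ gives (3). ∎

**Lemma 3.2.** *In a system of subjective games, there is a profile $\sigma$ such that $\langle x-\sigma_v,\,q^\sigma_v\rangle\le0$ for all $v\in V$ and $x\in\Delta(M_v)$.*

**Proof.** Let $T_v(\sigma)$ be the point of $\Delta(M_v)$ nearest to $\sigma_v+q^\sigma_v$. Each game is finite, so $q^\sigma_v$ is polynomial in finitely many coordinates of $\sigma$. Hence $T_v$ is continuous, and the set

$$E_v=\{\sigma\in\Sigma:T_v(\sigma)=\sigma_v\}$$

is closed.

Given a finite set $W\subseteq V$, fix the coordinates outside $W$ arbitrarily. Then $(T_v)_{v\in W}$ maps $\prod_{v\in W}\Delta(M_v)$ continuously to itself, so $\bigcap_{v\in W}E_v\neq\emptyset$ by Brouwer's theorem. Since $\Sigma$ is compact, some $\sigma$ lies in every $E_v$.

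Let $x\in\Delta(M_v)$ and $0<t\le1$. The point $\sigma_v+t(x-\sigma_v)$ lies in $\Delta(M_v)$, so it is no nearer to $\sigma_v+q^\sigma_v$ than $\sigma_v$ is. That is,

$$\|q^\sigma_v\|^2\le\|q^\sigma_v-t(x-\sigma_v)\|^2 .$$

Expanding gives $2\langle x-\sigma_v,\,q^\sigma_v\rangle\le t\,\|x-\sigma_v\|^2$. Now let $t\to0$. ∎

**Theorem 3.1.** *A generalized Nash equilibrium exists in every system of subjective games, and hence in every game with awareness.*

**Proof.** Take $\sigma$ from Lemma 3.2. Let $(i,\Gamma)$ be an agent, and let $\tau$ agree with $\sigma$ outside $V_{i,\Gamma}$. Every term on the right of (3) is at most 0, so $EU_{i,\Gamma}(\tau)\le EU_{i,\Gamma}(\sigma)$. Games with awareness are systems of subjective games by A1, C4, and C7, as shown in Section 2. ∎

This completes the existence proof. The remaining result is independent of it.

**Proposition 3.1 (HR).** *For a game with awareness satisfying L, (a) $\Gamma^\nu$ is a possibly infinite extensive game with perfect recall, whose set of behavioral profiles is $\Sigma$; and (b) if $\nu$ has full support, the Nash equilibria of $\Gamma^\nu$ in $\Sigma$ are exactly the generalized Nash equilibria.*

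**Proof.** For (a), C9 and S2 show that every view occurs at some playable history. By L, the moves in $\Gamma^\nu$ at a history with view $v$ are exactly those in $M_v$. In particular, pruning creates no new runs. So $\Gamma^\nu$ is an extensive game whose set of behavioral profiles is $\Sigma$.

Suppose that two histories have the same view $(\Gamma,I)\in V_{i,\Gamma}$. By C8, $i$'s steps along each of them yield the same (view, move) pairs as along any fixed member of $I$. Keeping only the pairs whose view lies in $V_{i,\Gamma}$ gives perfect recall for the agent $(i,\Gamma)$.

For (b), runs that are not playable have probability 0 under every profile. The expected payoff of $(i,\Gamma)$ in $\Gamma^\nu$ is therefore $\nu(\Gamma)\,EU_{i,\Gamma}(\sigma)$. Multiplying a payoff function by a positive constant does not change its best responses. ∎
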